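\documentclass{amsart}
\usepackage{amsthm, amssymb, amsmath}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\bk}[2]{\langle #1,\,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vspan}{span}
\DeclareMathOperator{\diam}{diam}

\title[Least Squares Meets Metric Entropy]{Least Squares Meets Metric Entropy: Optimality on Every Polytope up to a Sharp log log Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Least squares over the convex hull of a dictionary, which includes convex aggregation and the constrained Lasso, is a standard application of the Frank-Wolfe algorithm. It is minimax optimal for the worst dictionary of a given size, but it can be suboptimal for a particular one.

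We determine how large the loss can be. For every dictionary of $m$ atoms with minimax risk $R$ under Gaussian noise of variance $\sigma^2$, the risk of least squares is $O(R\log\log m+\sigma\sqrt{R\log m})$, and neither term can be improved. In particular, the constrained Lasso with $p$ variables is minimax for prediction under \emph{every} design matrix, up to a factor $\log\log p$ and an additive $\sigma^2\log p$. The proof shows that, for a polytope, Sudakov's minoration at a single scale can be reversed at a cost of $\log\log m$.

We also prove a converse to the known entropy lower bound for conditional gradient methods: the number of atoms needed is at most a constant times the local entropy. It follows that least squares is locally minimax at every point of every polytope, up to a sharp factor $\sqrt{\log m}$.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction \& Related Work}

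Many estimators minimize squared error over the convex hull $K$ of a finite dictionary. Examples are convex aggregation, the constrained Lasso, and ensembles of trees with bounded total weight. Their theory is well developed when the dictionary is the worst of its size, or is nearly orthogonal \citep{tsybakov03,rwy,lecue,bellec}. Dictionaries met in practice are often strongly correlated, and then much faster rates are possible. One would like to know whether least squares achieves them.

The difficulty is that two different quantities are involved. The minimax risk over a convex set is determined by its local metric entropy at a \emph{single} scale; see \citet{neykov}, who builds on work of Le Cam and Birg\'e. The risk of least squares is governed by a localized Gaussian width \citep{chatterjee}, which also depends on all finer scales. On some convex bodies the two risks differ by a power of the dimension \citep{zhang,chatterjee}. \citet{prasadan} give conditions for optimality, which have to be checked body by body.

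Our starting point is the work of \citet{vijaykumar}. He showed by counting that if $k$ atoms suffice to approximate every point of a polytope with $m$ vertices, then its entropy is at most about $k\log m$. He also bounded the excess risk of the $k$-th Frank-Wolfe iterate by its optimization error plus $\sigma^2k\log m$, obtained fast rates at interior points, and asked for an adaptive procedure based on the duality gap. This suggests that sparsity, entropy and risk are nearly the same quantity on any polytope with few vertices. We prove that they are. Moreover, although counting supports costs a factor $\log m$, the gap between entropy and risk is only $\log\log m$.

The closest earlier result is due to \citet{zhang}. For $\ell^1$-constrained regression with an arbitrary design, he constructed a ``projected nearest neighbor'' estimator whose risk is within $O(\log m)$ of minimax.\footnote{The worst-case performance of that estimator is revisited in \citet{pnn}. We have not compared our bounds with that preprint in detail.} His method removes a subspace that is close to all the atoms and then applies a union bound. Our Lemma \ref{lem:subspace} is a step of this kind, and alone it would give a factor $\sqrt{\log m}$. The main new idea, Lemma \ref{lem:capture}, is that low entropy supplies a short list of further subspaces, one of which shortens the atoms of any given sparse combination.

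\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Estimator & Benchmark & Condition & Worst ratio \\ \hline\hline
\citet{zhang} & minimax & $K=-K$ & $O(\log m)$ \\ \hline\hline
Least squares & minimax & $R(K)\ge\sigma^2\log m$ & $\Theta(\log\log m)$ \\ \hline
Least squares & minimax & none & $\Theta(\sqrt{\log m})$ \\ \hline
Least squares & local minimax & none & $\Theta(\sqrt{\log m})$ \\ \hline
\end{tabular}
\vspace{1em}
\caption{\label{tab:overview} Ratio of risk to benchmark, maximized over polytopes $K$ with at most $m$ vertices in any dimension. Here $R(K)$ is the minimax risk. The last three rows are proved in this paper.}
\end{table}

\subsection{Discussion of Results}
The statistical results are collected in Table \ref{tab:overview}. The main one, Theorem \ref{thm:main}, bounds the excess risk of least squares by a universal constant times
\[R(K)\log\log m+\sigma\sqrt{R(K)\log m}.\]
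Nothing is assumed about the norms or correlations of the atoms, and the model may be misspecified. The second term matters only when $R(K)$ is below $\sigma^2\log m$, the price of selecting one atom. The same bound holds for Frank-Wolfe stopped by its duality gap. Theorem \ref{thm:sharp} shows that both terms are necessary.

Behind this is a statement of convex geometry, Theorem \ref{thm:width}, which bounds the localized Gaussian width of a polytope by its entropy at one scale. Earlier bounds of this type use the number and the lengths of the vertices \citep{carlpajor,bellec}, and so cannot adapt to a given polytope.

Finally, Theorem \ref{thm:maurey} is a local form of Maurey's lemma \citep{pisier} that reverses Vijaykumar's counting bound. \citet{siegelxu} and \citet{lisiegel} proved related bounds for sparse \emph{linear} combinations in terms of global entropy. We obtain unbiased \emph{convex} combinations from the entropy near the target point. This gives pointwise optimality (Theorem \ref{thm:local}).

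\section{Preliminaries}

Throughout, $D\subset\R^n$ is a dictionary of at most $m$ atoms, where $m\ge16$, and $B$ is the closed Euclidean unit ball.

\begin{definition}
The \emph{covering number} $N(S,\eps)$ is the least number of closed balls of radius $\eps$ that cover $S$. Their centers form an \emph{$\eps$-net}. The \emph{local entropy} of a compact convex set $K$, at a point $x\in K$ and overall, is
\[h_x(K,\eps)=\log N\big(K\cap(x+100\eps B),\eps\big),\qquad h(K,\eps)=\sup_{x\in K}h_x(K,\eps).\]
\end{definition}

A net of a closed convex set can be taken inside the set, by projecting the centers onto it. For $u\ge\eps$, convexity gives $(K-x)\cap100uB\subset\frac u\eps\big((K-x)\cap100\eps B\big)$. Hence $h_x(K,\cdot)$ is non-increasing, and
\begin{equation}\label{eq:doubling}
N(K,u)\le e^{h(K,\eps)}N(K,100u)\qquad(u\ge\eps).
\end{equation}

A projection can bring distant parts of $K$ together, so it is not obvious that it keeps local entropy small. The following lemma, proved in Appendix \ref{app:proj} with the covering argument of \citet{ruzsa}, shows that it does.

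\begin{lemma}\label{lem:proj}
Let $K$ be compact and convex, and let $T=K-K$. For every orthogonal projection $Q$ and all $r\ge u\ge80\eps$,
\[\log N(QT\cap rB,u)\lesssim h(K,\eps)\log(2r/u).\]
\end{lemma}

We compare local entropy with two other measures of size.

\begin{definition}
The \emph{Gaussian width} of $S\subset\R^n$ is $w(S)=\E\sup_{x\in S}\bk gx$, where $g$ is a standard Gaussian vector.
\end{definition}

\begin{definition}[{\citealp{vijaykumar}}]
The \emph{sparse programming complexity} $S(D,\eta)$ is the least $k$ such that, for every $y\in\R^n$, some convex combination of at most $k$ atoms minimizes $\norm{y-x}^2$ over $x\in\conv(D)$ to within $\eta$.
\end{definition}

\subsection{Notation}
The letters $C$ and $c$ stand for positive universal constants that may change from line to line, and $a\lesssim b$ means $a\le Cb$. The orthogonal projection onto a subspace $U$ is $P_U$. Standard facts about Gaussian vectors, labelled (G1)--(G4), are stated in Appendix \ref{app:tech}.

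\section{Upper Bounds}

Sudakov's minoration gives $w\big((K-K)\cap100\eps B\big)\gtrsim\eps\sqrt{h(K,\eps)}$. No converse holds for general convex bodies, as a ball of radius $\eps$ in high dimension shows. For polytopes there is one.

\begin{theorem}\label{thm:width}
Let $K=\conv(D)$, $\eps>0$ and $h\ge\max\{1,h(K,\eps)\}$. For all $r>0$,
\[w\big((K-K)\cap rB\big)\lesssim r\sqrt h+\eps\sqrt h\,\log\log m+\eps\sqrt{\log m}.\]
\end{theorem}

\begin{proof}
Write $T=K-K=\conv(V)$, where $V=D-D$ is symmetric and $\#V\le m^2$. Rescale so that $\eps=1/160$. Then Lemma \ref{lem:proj} applies at every resolution $u\ge1/2$. It suffices to prove
\begin{equation}\label{eq:goal}
w(T\cap B)\lesssim\sqrt h\,\log\log m+\sqrt{\log m}.
\end{equation}
Indeed, if $r\le2$ then $T\cap rB\subset2(T\cap B)$. If $r>2$, chain through nets of $T\cap rB$ at the resolutions $2^{-j}r\ge1$. The $j$-th net has at most $e^{Ch(j+1)}$ points, so by (G1) the links contribute $\lesssim\sum_j2^{-j}r\sqrt{h(j+1)}\lesssim r\sqrt h$. The remainder lies in $2(T\cap B)$.

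To prove \eqref{eq:goal}, we write a point as an average of elements of $V$ and alternate two operations: discard half of the elements, and project out a subspace so that the others become shorter. Three lemmas are needed. The first two are proved in Appendix \ref{app:upper}, and the third directly after this proof.

\begin{lemma}\label{lem:subspace}
There are a subspace $U_0$ with $\dim U_0\lesssim h$ and a number $1\le b\lesssim\sqrt h$ such that $Q_0=I-P_{U_0}$ satisfies $\norm{Q_0v}\le b$ for all $v\in V$.
\end{lemma}

For a tuple $v=(v_1,\dots,v_k)\in V^k$ with mean $\bar v$, and an orthogonal projection $Q$, put
\[e(Q,v)=\frac1{k^2}\sum_{j=1}^k\norm{Qv_j}^2,\qquad\Phi(Q,v)=\norm{Q\bar v}^2+e(Q,v).\]

\begin{lemma}\label{lem:halve}
Let $k$ be even and $g\in\R^n$. Every $v\in V^k$ has a subtuple $v'$ of length $k/2$ with
\[\bk g{Q\bar v'}\ge\bk g{Q\bar v},\qquad\norm{Q(\bar v'-\bar v)}^2\le2e(Q,v),\qquad\Phi(Q,v')\le8\Phi(Q,v).\]
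\end{lemma}

\begin{lemma}\label{lem:capture}
Let $S$ be a compact, convex, symmetric set with $\log N(S\cap400B,1)\le H$, where $H\ge1$. There is a random subspace $U\subset\vspan(S)$, of dimension at most $CH$, with the following property. If $a_0,\dots,a_k$ satisfy $\sum_j[-a_j,a_j]\subset S$ and $50\le\sum_j\norm{a_j}^2\le400$, then
\[\Prob\Big(\sum_j\norm{P_Ua_j}^2\ge\frac16\sum_j\norm{a_j}^2\Big)\ge e^{-CH}.\]
\end{lemma}

\emph{Step 1: lists of subspaces.} Let $k_1$ be the least power of two with $k_1\ge b^2$, so that $k_1\lesssim h$. Fix an orthogonal projection $Q$. By Lemma \ref{lem:proj}, the set $S=2QT$ satisfies the hypothesis of Lemma \ref{lem:capture} with $H=Ch$. For a tuple $v$, the vectors $a_0=Q\bar v$ and $a_j=Qv_j/k$ satisfy $\sum_j[-a_j,a_j]\subset S$ and $\sum_j\norm{a_j}^2=\Phi(Q,v)$. Since $U$ lies in the range of $Q$, the map $Q-P_U$ is again an orthogonal projection. So if $50\le\Phi(Q,v)\le400$, then with probability at least $e^{-Ch}$,
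\begin{equation}\label{eq:shrink}
\Phi(Q-P_U,v)\le\tfrac56\,\Phi(Q,v).
\end{equation}
There are at most $m^{3k_1}$ tuples of length at most $k_1$. Draw $J=\lceil4k_1e^{Ch}\log m\rceil$ independent copies of $U$. They all fail for a given tuple with probability at most $m^{-4k_1}$. Hence there is a fixed list $\mathcal U(Q)$ of at most $J$ subspaces, each of dimension at most $Ch$, such that every tuple of length at most $k_1$ with $50\le\Phi(Q,v)\le400$ satisfies \eqref{eq:shrink} for some $U\in\mathcal U(Q)$. Note that
\[\log(J+1)\lesssim h':=h+\log\log m.\]

\emph{Step 2: reduction to $k_1$ elements.} Fix $g\in\R^n$. Let $x\in T\cap B$ be the mean of a tuple whose length is a power of two and at least $k_1$. Such points are dense in $T\cap B$. Apply Lemma \ref{lem:halve} with $Q=Q_0$ until the length is $k_1$. At length $k$ we have $e(Q_0,v)\le b^2/k$, so $Q_0\bar v$ moves in total by at most $\sum_{i\ge0}2^{-i/2}<4$. The resulting tuple $v$ satisfies $\Phi(Q_0,v)\le26$ and
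\[\bk gx\le\norm{P_{U_0}g}+\bk g{Q_0\bar v}.\]

\emph{Step 3: alternation.} Start from $(Q_0,v)$. While the length of $v$ exceeds $k_2=\max\{1,k_1/\log m\}$, update the pair $(Q,v)$ as follows.
\begin{enumerate}
\item[(a)] If $\Phi(Q,v)\ge50$, choose $U\in\mathcal U(Q)$ satisfying \eqref{eq:shrink} and replace $Q$ by $Q-P_U$.
\item[(b)] Otherwise, replace $v$ by the subtuple given by Lemma \ref{lem:halve}.
\end{enumerate}
Both moves preserve $\Phi\le400$, and hence $\norm{Q\bar v}\le20$. Move (b) does not decrease $\bk g{Q\bar v}$, and move (a) decreases it by at most $20\norm{P_Ug}$. There are at most $\lceil\log_2\log m\rceil$ moves (b). As $(5/6)^{12}<1/8$, each is preceded by a run of at most 12 moves (a). The subspaces $U_1,\dots,U_p$ used in moves (a) therefore number at most $L=12\lceil\log_2\log m\rceil$.

These subspaces are mutually orthogonal. With $W=U_1\oplus\dots\oplus U_p$, the Cauchy-Schwarz inequality gives, for the final pair $(Q,v)$,
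\begin{equation}\label{eq:three}
\bk gx\le\norm{P_{U_0}g}+20\sqrt L\,\norm{P_Wg}+\bk g{Q\bar v}.
\end{equation}

\emph{Step 4: counting.} The lists do not depend on $g$ or $x$. So $W$ belongs to a fixed family of at most $(J+1)^L$ subspaces of dimension at most $CLh$. Likewise, $Q\bar v$ belongs to a fixed set of at most $(J+1)^Lm^{2k_2}$ vectors of norm at most 20. Maximize the right side of \eqref{eq:three} over these families and take expectations. By (G1) and $k_2\log m\lesssim h+\log m$,
\[w(T\cap B)\lesssim\sqrt h+\sqrt L\sqrt{Lh'}+\sqrt{Lh'+\log m}\lesssim L\sqrt h+L^{3/2}+\sqrt{\log m}.\]
Since $L\lesssim\log\log m$ and $L^{3/2}\lesssim\sqrt{\log m}$, this proves \eqref{eq:goal}.
\end{proof}

It remains to construct the subspace in Lemma \ref{lem:capture}. It is the face selected when least squares, run on the convex hull of a net, is fitted to pure noise.

\begin{proof}[Proof of Lemma \ref{lem:capture}]
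Let $F\subset S\cap400B$ be a $1$-net of that set with $\#F\le e^H$, and let $\Pi$ be the nearest point map onto $\conv(F)$. This map is $1$-Lipschitz and piecewise affine. At almost every $z$, its Jacobian is $P_{U(z)}$, where $U(z)\subset\vspan(S)$ is the subspace parallel to the smallest face containing $\Pi(z)$ \citep{meyer,tibtaylor}. Let $\xi\sim N(0,\tau^2I)$ with $\tau=1/(400\sqrt{2H})$. By (G1),
\begin{equation}\label{eq:noise}
\E\max_{p\in\conv(F)}\bk\xi p\le1.
\end{equation}
Set $U=U(\xi)$ if $\dim U(\xi)\le10\tau^{-2}$, and $U=\{0\}$ otherwise.

Now fix $a_0,\dots,a_k$ and write $A=\sum_j\norm{a_j}^2$. We first add a signal to the noise. Let the $s_j$ be uniform on $[-1,1]$, independent of each other and of $\xi$. Put $X=\sum_js_ja_j\in S$ and $Y=X+\xi$. Expanding the powers gives $\E\norm X^2=A/3$ and $\E\norm X^4\le A^2/3$.

Let $p$ be a point of $F$ nearest to $X$. Shrinking $X$ radially into $400B$ shows that
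\[\norm{X-p}\le1+(\norm X-400)_+\le1+\norm X^2/1600,\]
so $\E\norm{X-p}^2\le2$. The inequality $\norm{Y-\Pi(Y)}\le\norm{Y-p}$ can be rewritten as
\[\norm{X-\Pi(Y)}^2\le\norm{X-p}^2+2\bk\xi{\Pi(Y)-p}.\]
As $p$ is independent of $\xi$, \eqref{eq:noise} gives $\E\norm{X-\Pi(Y)}^2\le4$. Using $A\ge50$,
\[\E\bk X{\Pi(Y)}\ge A/3-2\sqrt{A/3}\ge A/6.\]
For Lipschitz $\phi$, integration by parts gives $\E[s_j\phi(s_j)]=\E[\frac12(1-s_j^2)\phi'(s_j)]$. Since $Y$ has a density, $\Pi$ is almost surely differentiable at $Y$. Therefore
\[\frac A6\le\sum_j\E\big[s_j\bk{a_j}{\Pi(Y)}\big]=\sum_j\E\Big[\frac{1-s_j^2}2\norm{P_{U(Y)}a_j}^2\Big]\le\frac12\,\E\sum_j\norm{P_{U(Y)}a_j}^2.\]
The last sum is at most $A$ and has mean at least $A/3$. It is thus at least $A/6$ with probability at least $1/5$. Gaussian integration by parts and \eqref{eq:noise} also give
\[\E\dim U(Y)=\tau^{-2}\,\E\bk\xi{\Pi(Y)}\le\tau^{-2}.\]
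Let $G$ be the set of $z$ with $\sum_j\norm{P_{U(z)}a_j}^2\ge A/6$ and $\dim U(z)\le10\tau^{-2}$. By Markov's inequality, $\Prob(Y\in G)\ge1/10$.

Finally we remove the signal. By convexity, the relative entropy of the law of $Y$ with respect to that of $\xi$ is at most $\E\norm X^2/(2\tau^2)\le CH$. The data processing inequality yields
\[\Prob(Y\in G)\log\frac1{\Prob(\xi\in G)}\le CH+\log2.\]
Hence $\Prob(\xi\in G)\ge e^{-CH}$, as required.
\end{proof}

\begin{rmk}
Suppose $h\ge\max\{\log m,h(K,\eps)\}$ and take $r=\eps\log\log m$. Theorem \ref{thm:width} gives $w((K-K)\cap rB)\lesssim r\sqrt h$. By the escape theorem of \citet{gordon}, $Ch$ Gaussian measurements then determine every point of $K$ to within $r$, with high probability. In other words, beyond index $\log m$ the Gelfand widths of a polytope are bounded by its entropy numbers, up to a factor $\log\log m$ and a constant factor in the index.
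\end{rmk}

\subsection*{Sparse approximation}
The next result involves only the entropy near one point, and does not depend on $m$. Its proof is in Appendix \ref{app:maurey}.

\begin{theorem}\label{thm:maurey}
Let $x\in K=\conv(D)$ and $h\ge\max\{1,h_x(K,\eps)\}$. There is a random convex combination $X$ of atoms, using a random number $|X|$ of them, such that
\[\E X=x,\qquad\E\norm{X-x}^2\le\eps^2/3,\qquad\E|X|\lesssim h.\]
\end{theorem}

Thus the counting bound of \citet{vijaykumar} is tight, up to a factor $\log m$, on every polytope.

\begin{corollary}
For every dictionary and every $\eps>0$,
\[\frac{h(K,2\eps)}{\log(403m)}\le S(D,\eps^2)\lesssim1+h(K,\eps).\]
\end{corollary}

\begin{proof}
Let $x$ minimize $f=\norm{y-\cdot}^2$ over $K$, and take $X$ from Theorem \ref{thm:maurey}. Then $f(X)-f(x)$ is nonnegative, with mean $\E\norm{X-x}^2$. By Markov's inequality, some outcome has $f(X)-f(x)\le\eps^2$ and $|X|\le3\E|X|$. This is the upper bound.

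For the lower bound, let $k=S(D,\eps^2)$ and $x\in K$. Each point of $K\cap(x+200\eps B)$ is within $\eps$ of a combination of $k$ atoms lying in $x+201\eps B$. These combinations lie in at most $m^k$ flats of dimension less than $k$, and within each flat they are covered by $403^k$ balls of radius $\eps$.
\end{proof}

\section{Minimax Optimality}

We observe $y=\mu^*+\sigma g$, with $g$ standard Gaussian in $\R^n$. The least squares estimator $\hat\mu$ is the point of $K$ nearest to $y$. The minimax risk and the excess risk are
\[R(K)=\inf_{\tilde\mu}\sup_{\mu^*\in K}\E\norm{\tilde\mu(y)-\mu^*}^2,\qquad\mathcal E(\mu)=\norm{\mu-\mu^*}^2-\norm{\bar\mu-\mu^*}^2,\]
where the infimum is over all estimators and $\bar\mu$ is the point of $K$ nearest to $\mu^*$. We call $\tilde\mu\in K$ an \emph{$\eta$-minimizer} if $\norm{y-\tilde\mu}^2\le\norm{y-\hat\mu}^2+\eta$. All proofs take $\sigma=1$, which is no loss by scaling.

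Two standard lemmas connect these quantities to the previous section. They hold for any compact convex $K$ with more than one point, and are proved in Appendix \ref{app:stat}.

\begin{lemma}\label{lem:fano}
Let $\sigma=1$. Then $R(K)\gtrsim\min\{1,\diam(K)^2\}$. Moreover, $h(K,\eps)\le10^4\eps^2+2$ for $\eps=3\sqrt{R(K)}$.
\end{lemma}

\begin{lemma}\label{lem:risk}
Let $\sigma=1$ and $t>0$. If $w\big((K-\bar\mu)\cap tB\big)\le t^2$, then every $\eta$-minimizer satisfies $\E\,\mathcal E(\tilde\mu)\le8t^2+4+2\eta$.
\end{lemma}

\begin{theorem}\label{thm:main}
Let $K=\conv(D)$. For every $\mu^*\in\R^n$, every $\eta$-minimizer satisfies
\[\E\,\mathcal E(\tilde\mu)\lesssim R(K)\log\log m+\sigma\sqrt{R(K)\log m}+\eta.\]
\end{theorem}

\begin{proof}
Write $R=R(K)$ and $\Psi=R\log\log m+\sqrt{R\log m}$. Suppose first that $\diam(K)\le1$. Comparing $\tilde\mu$ with $\bar\mu$ gives $\mathcal E(\tilde\mu)\le2\bk g{\tilde\mu-\bar\mu}+\eta$. By (G1) and Lemma \ref{lem:fano}, the first term has mean at most $2\diam(K)\sqrt{2\log m}\lesssim\Psi$.

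Otherwise $R\gtrsim1$. By Lemma \ref{lem:fano}, Theorem \ref{thm:width} applies with $\eps=3\sqrt R$ and $h=CR$. Since $K-\bar\mu\subset K-K$, it gives
\[w\big((K-\bar\mu)\cap tB\big)\lesssim t\sqrt R+\Psi\qquad(t>0).\]
So the hypothesis of Lemma \ref{lem:risk} holds when $t^2$ is a large enough constant multiple of $\Psi$.
\end{proof}

\begin{example}[Lasso]
Let $X$ be any matrix with $p\ge8$ columns $X_j$, and let $\hat\beta$ minimize $\norm{y-X\beta}$ subject to $\norm\beta_1\le s$. Take $D=\{\pm sX_j\}$ and use $\sigma\sqrt{R\log m}\le R+\sigma^2\log m$. This gives
\[\sup_{\norm\beta_1\le s}\E\norm{X(\hat\beta-\beta)}^2\lesssim\log\log p\cdot\inf_{\tilde\beta}\sup_{\norm\beta_1\le s}\E\norm{X(\tilde\beta-\beta)}^2+\sigma^2\log p.\]
\end{example}

\begin{example}[Frank-Wolfe]\label{ex:fw}
Run Frank-Wolfe on $\norm{y-\cdot}^2$ until the duality gap is at most $\eta=\min\{\sigma^2,\diam(K)^2\}$. This takes $O(1+\diam(K)^2/\sigma^2)$ iterations and returns an $\eta$-minimizer \citep[Theorem 2]{jaggi}. By Lemma \ref{lem:fano}, $\eta\lesssim R(K)$. Hence, if $R(K)\ge\sigma^2\log m$, no estimator improves on the worst-case risk of this procedure by more than $C\log\log m$.
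\end{example}

\begin{rmk}
For an infinite compact dictionary, Theorem \ref{thm:main} holds up to an additive $C\sigma^2$, with $m\ge16$ bounding the size of a $(\sigma/\sqrt n)$-net $D'\subset D$. Indeed, let $\sigma=1$ and $K'=\conv(D')$. Then $h(K',\eps)\le h(K,\eps)$ and $w((K-K)\cap tB)\le w((K'-K')\cap(t+2)B)+2$.
\end{rmk}

\subsection*{Sharpness}
Neither term in Theorem \ref{thm:main} can be reduced, even for the Lasso.

\begin{theorem}\label{thm:sharp}
For all $m\ge C$ and all integers $1\le h\le\sqrt m$, there are a symmetric dictionary of at most $m$ atoms and a point $\mu^*$ in its convex hull $K$ such that
\[R(K)\lesssim\sigma^2h,\qquad\E\norm{\hat\mu-\mu^*}^2\gtrsim\sigma^2\big(h\log\log m+\sqrt{h\log m}\big).\]
\end{theorem}

The proof is in Appendix \ref{app:sharp}. The atoms are the paths in a forest of depth about $\log\log m$. Every level adds the same amount to the Gaussian width, but along any one path only a bounded number of levels add appreciably to the entropy. A similar effect for summation operators on trees was found by \citet{lifshits}. One long atom then converts the excess width into estimation error, in the spirit of the examples of \citet{zhang} and \citet{chatterjee}.

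\subsection*{Pointwise optimality}
The minimax risk says nothing about points of $K$ at which estimation is unusually easy. The next theorem shows that least squares adapts to all of them.

\begin{theorem}\label{thm:local}
Let $\mu^*\in K=\conv(D)$, and let $r^2=\E\norm{\hat\mu-\mu^*}^2$ be the risk of least squares at this point. Then
\[r^2\lesssim\sqrt{\log m}\cdot R\big(K\cap(\mu^*+rB)\big).\]
\end{theorem}

The benchmark allows estimators that are told the ball $\mu^*+rB$ in advance. The factor $\sqrt{\log m}$ is sharp, by Theorem \ref{thm:sharp} with $h=1$. An $\eta$-minimizer is within $\sqrt\eta$ of $\hat\mu$, so the procedure of Example \ref{ex:fw} has the same guarantee up to an additive $2\sigma^2$, with no knowledge of where $\mu^*$ lies.

\begin{proof}
Write $K_u=K\cap(\mu^*+uB)$ and $\eps=3\sqrt{R(K_r)}$. Some point of $K$ is at distance at least $r$ from $\mu^*$, so $\diam(K_r)\ge r$. Lemma \ref{lem:fano} then gives $\eps\gtrsim\min\{1,r\}$. We may thus assume that $r^2>8$ and $r\ge400\eps$. By the same lemma, $h(K_r,\eps)\le h$ for some $1\le h\lesssim\eps^2$. Put $t=r/4$. Since $8t^2+4<r^2$, Lemma \ref{lem:risk} forces
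\begin{equation}\label{eq:big}
w(K_t-\mu^*)>t^2.
\end{equation}

By \eqref{eq:doubling} applied to $K_r$, the set $K_t$ contains an $\eps$-net $F$ with $\log\#F\lesssim h\log(r/\eps)$. Let $\ell_j=j\log m+\log\#F$. Let $\Gamma$ be the maximum of $\norm{P_Wg}/\sqrt{\ell_j}$ over $j\ge1$ and over subspaces $W$ spanned by $j$ atoms and a point of $F$. For each $j$ there are at most $e^{\ell_j}$ such subspaces, each of dimension at most $\ell_j$. So $\E\Gamma\lesssim1$, by (G1) and a union bound.

For $x\in K_t$ we have $h_x(K,\eps)=h_x(K_r,\eps)\le h$. Take $X$ from Theorem \ref{thm:maurey}, and $p\in F$ within $\eps$ of $x$. With $g$ held fixed, the Cauchy-Schwarz inequality gives
\[\bk g{x-p}=\E_X\bk g{X-p}\le\Gamma\,\E_X\Big[\norm{X-p}\sqrt{\ell_{|X|}}\Big]\lesssim\Gamma\eps\sqrt{h\log m+\log\#F}.\]
Adding the width of $F-\mu^*$, we obtain
\[w(K_t-\mu^*)\lesssim t\sqrt{\log\#F}+\eps\sqrt{h\log m}\lesssim r\eps\sqrt{\log(r/\eps)}+\eps^2\sqrt{\log m}.\]
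By \eqref{eq:big}, the ratio $\rho=r/\eps$ satisfies $\rho^2\lesssim\rho\sqrt{\log\rho}+\sqrt{\log m}$. Hence $\rho^2\lesssim\sqrt{\log m}$.
\end{proof}

\section{Conclusion}
On a polytope with $m$ vertices, local entropy determines the sparse programming complexity up to $\log m$, and the risk of least squares at each point up to $\sqrt{\log m}$. Once the entropy exceeds $\log m$, it determines the worst-case risk up to $\log\log m$. The last two factors cannot be improved for least squares. We do not know whether some other polynomial-time estimator is within a constant of minimax for every dictionary.

\appendix

\section{Glossary of Notation}
\begin{tabular}{|cp{0.62\textwidth}|}\hline
$D$, $m$ & dictionary, and a bound on its size \\
$N(S,\eps)$ & covering number \\
$M(S,\eps)$ & largest size of a subset of $S$ with pairwise distances above $\eps$ (an $\eps$-packing) \\
$h_x(K,\eps)$, $h(K,\eps)$ & local entropy at $x$, and its supremum \\
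$w(S)$ & Gaussian width \\
$R(K)$, $\mathcal E$ & minimax risk, excess risk \\
$\hat\mu$, $\bar\mu$ & points of $K$ nearest to $y$ and to $\mu^*$ \\ \hline
\end{tabular}

\section{Section 2 Proofs}
\subsection{Proof of Lemma \ref{lem:proj}}\label{app:proj}
Write $h=h(K,\eps)$. We use the inequalities $M(S,2u)\le N(S,u)\le M(S,u)$.

Let $\delta=5\eps/2$, and let $F\subset K$ be a maximal set such that the translates $f+\frac14K$, $f\in F$, are at pairwise distance greater than $\delta$. They all lie in $\frac54K$, so by \eqref{eq:doubling},
\[\#F\le\frac{M(\frac54K,\delta)}{M(\frac14K,\delta)}\le\frac{N(K,\eps)}{N(K,10\eps)}\le e^h.\]
By maximality, $K\subset F+\frac14T+\delta B$. Taking differences and applying $Q$, we find that $S=QT$ satisfies
\[S\subset Q(F-F)+\tfrac12S+5\eps B.\]
For $u\ge20\eps$, cover $\frac12S$ by balls of radius $3u/4$. This shows that
\begin{equation}\label{eq:Sdoubling}
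N(S,u)\le e^{2h}N(S,3u/2).
\end{equation}
Now let $r\ge u\ge80\eps$. Take a $u$-packing of $S\cap rB$ and a $3r$-packing of $S$. The sums of one point from each are distinct and form a $u$-packing of $2S$. Hence
\[N(S\cap rB,u)\le\frac{M(2S,u)}{M(S,3r)}\le\frac{N(S,u/4)}{N(S,3r)}\le\exp\big(2h\lceil\log_{3/2}(12r/u)\rceil\big),\]
where the last step iterates \eqref{eq:Sdoubling}. \qed

\section{Section 3 Proofs}\label{app:upper}
\subsection{Proof of Lemma \ref{lem:subspace}}
By Lemma \ref{lem:proj}, there is an integer $1\le d\lesssim h$ with $N(T\cap2B,1)<2^d$. Put $b=4\sqrt d$. Choose $k\ge0$ and linearly independent $v_1,\dots,v_k\in V$ to maximize the volume of the parallelepiped they span, divided by $b^k$. The empty family has value 1. Let $U_0$ be their span.

Adding a vector cannot increase this ratio, so every $v\in V$ is within $b$ of $U_0$. Removing a vector cannot increase it either, so each $v_i$ is at distance at least $b$ from the span of the others.

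Suppose $k\ge2d$, and let $A$ be the matrix with columns $v_1,\dots,v_{2d}$. The $i$-th diagonal entry of $(A^\top A)^{-1}$ is the inverse squared distance from $v_i$ to the span of the other columns. So the trace is at most $2d/b^2$, and at least $d$ singular values of $A$ are at least $b/\sqrt2$. Now $T$ contains the image under $A$ of the unit $\ell^1$ ball, and hence of the Euclidean ball of radius $1/\sqrt{2d}$. It therefore contains a centered $d$-dimensional ball of radius $b/(2\sqrt d)=2$. Comparing volumes gives $N(T\cap2B,1)\ge2^d$, a contradiction. Thus $\dim U_0<2d$. \qed

\subsection{Proof of Lemma \ref{lem:halve}}
Write $e=e(Q,v)$. For signs $s_i$, let $z=\frac1k\sum_{i\le k/2}s_i(v_{2i-1}-v_{2i})$. If the signs are independent and uniform, then $\E\norm{Qz}^2\le2e$. Fix signs with $\norm{Qz}^2\le2e$. The points $\bar v\pm z$ are the means of two complementary subtuples of length $k/2$. Let $v'$ be one for which $\bk g{Q\bar v'}\ge\bk g{Q\bar v}$. Then $\norm{Q\bar v'}^2\le2\norm{Q\bar v}^2+4e$ and $e(Q,v')\le4e$, so $\Phi(Q,v')\le8\Phi(Q,v)$. \qed

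\subsection{Proof of Theorem \ref{thm:maurey}}\label{app:maurey}
The proof plays Maurey's averaging against partial coloring \citep{beck}. The use of \v Sid\'ak's inequality in this context goes back to \citet{gluskin}.

\emph{An extremal representation.} Let $\tau=\eps^2/h$. For a probability vector $\lambda$ on the atoms $v_i$, write $z(\lambda)=\sum_i\lambda_iv_i$, and let $|\lambda|$ be the size of its support. Among random $\lambda$ with $\E z(\lambda)=x$, minimize the cost
\[\E\norm{z(\lambda)-x}^2+\tau\,\E|\lambda|.\]
A minimizer exists by compactness and lower semicontinuity. By Carath\'eodory's theorem we may take it to have finitely many outcomes. Let $a=\E\norm{z(\lambda)-x}^2$ and $k=\E|\lambda|$. The average of two independent copies has cost at most $a/2+2\tau k$, so minimality gives $a\le2\tau k$.

We will show that $k\le1152h$. Then $a\lesssim\eps^2$, and averaging a constant number of independent copies proves the theorem.

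Since $\E[4\tau|\lambda|-\norm{z(\lambda)-x}^2]\ge2\tau k$, there is an outcome $\lambda$ for which $q=|\lambda|$ and $z=z(\lambda)$ satisfy
\[q\ge k/2,\qquad\norm{z-x}\le2\sqrt{\tau q}.\]
Suppose for a contradiction that $q\ge576h$.

\emph{This outcome is expensive to sparsify.} Index the support of $\lambda$ by $1,\dots,q$. Let $E=\{s\in\R^q:\sum_i\lambda_is_i=0\}$, and define $A:E\to\R^n$ by $As=\sum_i\lambda_is_iv_i$. For $s\in E\cap[-1,1]^q$, the weights $\lambda_i(1\pm s_i)$ form two probability vectors, which represent $z\pm As\in K$. Replacing $\lambda$ by a fair choice between them preserves the mean. Conditionally on this outcome, it changes the cost by $\norm{As}^2-\frac\tau2\#\{i:|s_i|=1\}$. By minimality, this change is nonnegative.

Put $\theta=\sqrt\tau/2$, and let $E'\subset E$ be spanned by the right singular vectors of $A$ with singular value less than $\theta$, including the kernel. An extreme point $s$ of $E'\cap[-1,1]^q$ has at least $\dim E'$ coordinates equal to $\pm1$, and it satisfies $\norm{As}^2<\tau q/4$. Therefore $\dim E'<q/2$. So the number $p$ of singular values that are at least $\theta$ satisfies $p>q/2-1\ge q/4$. It follows that there is a linear map $\Lambda:\R^p\to E$, of norm at most 1, such that $A\Lambda/\theta$ is an isometric embedding.

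\emph{Hence there is entropy near it.} Consider
\[G=\{\xi\in\R^p:\norm{\Lambda\xi}_\infty\le3,\ \norm\xi\le2\sqrt p\}.\]
By (G3) and (G1), its Gaussian measure is at least $0.997^q-e^{-p/2}\ge e^{-p/20}$. By (G4), $N(G,\sqrt p/2)\ge e^{p/4}\ge e^{q/16}$.

Let $u=\sqrt{\tau q}/24$. The set $z+\frac13A\Lambda G$ is a copy of $G$ scaled by $\theta/3$. It lies in $K$, within distance $\frac73\sqrt{\tau q}<100u$ of $x$. Also $\theta\sqrt p/6\ge u$. Thus $h_x(K,u)\ge q/16>h$. But $q\ge576h$ means $u\ge\eps$, so $h_x(K,u)\le h_x(K,\eps)\le h$. This contradiction shows that $k\le2q\le1152h$. \qed

\section{Proofs from Section 4}\label{app:stat}
\subsection{Proof of Lemma \ref{lem:fano}}
The first claim is the two-point bound, applied to two points of $K$ at distance $\min\{1,\diam(K)\}$. For the second, suppose $h_x(K,\eps)>10^4\eps^2+2$. Let $\mu^*$ be uniform on a largest $\eps$-packing of $K\cap(x+100\eps B)$, which has at least $e^{h_x(K,\eps)}$ points. The mutual information between $\mu^*$ and $y$ is at most $(100\eps)^2/2$. By Fano's inequality, every decoder errs with probability at least $1/2$. So every estimator has Bayes risk at least $\eps^2/8>R(K)$, which is impossible. \qed

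\subsection{Proof of Lemma \ref{lem:risk}}
Let $u=\tilde\mu-\bar\mu$. Expanding $\norm{y-\tilde\mu}^2\le\norm{y-\bar\mu}^2+\eta$ gives $\mathcal E(\tilde\mu)\le2\bk gu+\eta$, while convexity gives $\mathcal E(\tilde\mu)\ge\norm u^2$. Thus
\[\mathcal E(\tilde\mu)\le4\bk gu-\norm u^2+2\eta.\]
Let $Z\ge0$ be the supremum of $\bk g\cdot$ over $(K-\bar\mu)\cap tB$. By convexity, $\bk gu\le\max\{1,\norm u/t\}Z$. Hence $\mathcal E(\tilde\mu)\le4Z+4Z^2/t^2+2\eta$. Finally, $\E Z\le t^2$ by hypothesis, and $\E Z^2\le t^4+t^2$ by (G2). \qed

\subsection{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}
We give one example for each term and use whichever term is larger. Both rely on the following lemma.

\begin{lemma}\label{lem:spike}
Let $K_0$ be a symmetric polytope orthogonal to a unit vector $e_*$. Let $a>0$, $K=\conv(K_0\cup\{\pm ae_*\})$ and $\mu^*=ae_*$. Suppose that, with probability at least $1/2$, some $x\in K_0$ has $\norm x\le a$ and $\bk gx\ge\gamma a^2$, where $0<\gamma\le1$. Then $\E\norm{\hat\mu-\mu^*}^2\ge\gamma^2a^2/16$.
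\end{lemma}

\begin{proof}
By independence, with probability at least $1/4$ such an $x$ exists and $\bk g{e_*}\le0$. On this event, $z=x-\mu^*$ has $\bk gz\ge\gamma a^2$ and $\norm z^2\le2a^2$. The error $u=\hat\mu-\mu^*$ maximizes $\phi(u)=2\bk gu-\norm u^2$ over $K-\mu^*$. So $\phi(u)\ge\phi(\gamma z/2)\ge\gamma^2a^2/2$.

If $\norm u<a/2$, then $\hat\mu\in\alpha\mu^*+(1-\alpha)K_0$ for some $\alpha>1/2$, and so $2u\in K-\mu^*$. Optimality along the segment $[0,2u]$ gives $\bk gu=\norm u^2$, that is, $\norm u^2=\phi(u)$. In either case $\norm u^2\ge\gamma^2a^2/4$.
\end{proof}

\emph{The term $\sqrt{h\log m}$.} We need this only when $h\le\log m$. Let $K_0$ be the convex hull of the vectors $\pm\sqrt h\,e_i$, for $\lfloor m/2\rfloor-1$ orthonormal vectors $e_i$, and let $a^2=\sqrt{h\log m}\ge h$. For large $m$, we have $\max_i\bk g{e_i}\ge\sqrt{\log m}$ with probability at least $1/2$. So Lemma \ref{lem:spike} applies with $\gamma=1$. On the other hand, the estimator $\bk y{e_*}e_*$ has risk at most $1+h$ on $K$.

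\emph{The term $h\log\log m$.} Let $L=\lfloor\log_4\log_2m\rfloor-1$, so that $L\gtrsim\log\log m$. Take a forest with $h$ roots at level 0, in which each node at level $l-1$ has $M_l=2^{4^l}$ children, for $1\le l\le L$. Assign orthonormal vectors $e_u$ to the non-root nodes. To a leaf $\omega$ reached through the nodes $u_1,\dots,u_L$, associate the atom
\[v_\omega=h\sum_{l=1}^L2^{-l}e_{u_l}.\]
Let $K_0=\conv\{\pm v_\omega\}$ and $a^2=hL$, and define $K$ as in Lemma \ref{lem:spike}. The number of atoms is $2+2h\prod_lM_l\le h\,2^{2\cdot4^L}\le m$.

From each root, descend by always moving to the child $u$ with the largest $\bk g{e_u}$. Let $x$ be the mean of the $h$ atoms reached. Then $\norm x^2\le h\le a^2$ and
\[\bk gx=\sum_{i=1}^h\sum_{l=1}^L2^{-l}G_{i,l},\]
where the $G_{i,l}$ are independent and each is the maximum of $M_l$ independent standard Gaussians. Each has mean at least $c2^l$ and, by (G2), variance at most 1. So the sum has mean at least $chL$ and variance at most $h$. For large $m$, Chebyshev's inequality shows that Lemma \ref{lem:spike} applies with a universal $\gamma$. Thus $\E\norm{\hat\mu-\mu^*}^2\gtrsim hL$.

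It remains to show that $R(K)\lesssim h$. Let $\mu\in K$. There is a probability measure on the leaves such that $|\bk\mu{e_u}|\le h2^{-l(u)}p_u$ for every non-root node $u$, where $l(u)$ is the level of $u$ and $p_u$ is the mass below it. Put $t_u=h4^{-l(u)}p_u$, and let $\mathcal A$ be the set of non-root nodes with $t_u\ge1$.

Along any path from a root, $t_u$ falls by a factor of at least 4 at each step. So $\mathcal A$ is closed under taking non-root ancestors, and the sum of $\min\{t_u,1/t_u\}$ along any path is at most $8/3$. Averaging over paths,
\[\sum_{u\in\mathcal A}4^{l(u)}+\sum_{u\notin\mathcal A}\bk\mu{e_u}^2\le h\sum_up_u\min\{t_u,1/t_u\}\le3h.\]
Thus $\mu$ is within $\sqrt{3h}$ of the subspace $W_{\mathcal A}=\vspan(\{e_*\}\cup\{e_u:u\in\mathcal A\})$, whose dimension is at most $h+1$.

We now count the possible sets $\mathcal A$. Let $n_l$ be the number of nodes of $\mathcal A$ at level $l\ge1$, and let $n_0=h$. Since $\sum_{l\ge1}4^ln_l\le3h$, there are at most $\prod_l(1+3h4^{-l})\le e^h$ sequences $(n_l)$. For each one, the number of sets is at most
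\[\prod_{l=1}^L\binom{n_{l-1}M_l}{n_l}\le\prod_{l=1}^LM_l^{n_l}e^{n_{l-1}}\le2^{3h}e^{2h}.\]
So there are at most $e^{6h}$ subspaces $W_{\mathcal A}$.

Given $y=\mu+g$, let $\tilde\mu$ and $\nu$ be points of the union of these subspaces nearest to $y$ and to $\mu$, respectively. Then
\[\norm{\tilde\mu-\mu}^2\le3h+2\bk g{\tilde\mu-\nu}\le3h+2\Gamma\big(\norm{\tilde\mu-\mu}+\sqrt{3h}\big),\]
where $\Gamma=\max_{\mathcal A}\norm{P_{W_{\mathcal A}+\R\nu}\,g}$. Hence $\norm{\tilde\mu-\mu}^2\lesssim h+\Gamma^2$, and $\E\Gamma^2\lesssim h$ by (G1). \qed

\section{Technical Lemmas}\label{app:tech}
Let $g$ be a standard Gaussian vector. The first two facts can be found in \citet{blm}.
\begin{enumerate}
\item[(G1)] A finite set $F\subset rB$ has $w(F)\le r\sqrt{2\log\#F}$. A subspace $W$ of dimension at most $d$ has $\Prob(\norm{P_Wg}>\sqrt d+t)\le e^{-t^2/2}$ for $t\ge0$. Consequently, for a finite family $\mathcal W$ of such subspaces,
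\[\E\max_{W\in\mathcal W}\norm{P_Wg}^2\lesssim1+d+\log\#\mathcal W.\]
\item[(G2)] A $t$-Lipschitz function of $g$ has variance at most $t^2$.
\item[(G3)] If $(Z_1,\dots,Z_q)$ is a centered Gaussian vector, then
\[\Prob\big(\max_i|Z_i|\le t\big)\ge\prod_i\Prob(|Z_i|\le t)\]
\citep{sidak}. If all variances are at most 1 and $t=3$, the product is at least $0.997^q$.
\item[(G4)] Every ball of radius $\sqrt p/2$ in $\R^p$ has standard Gaussian measure at most $(e^{3/4}/4)^{p/2}\le e^{-0.3p}$. This follows from Anderson's inequality, by which the centered ball has the largest measure, and the Chernoff bound for $\chi^2_p$.
\end{enumerate}

\end{document}
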